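# Identifying Symmetric Graph Filters from Diffused Non-stationary Signals: Exact Conditions and Optimal Sample Complexity with Two Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a symmetric graph filter on $N$ nodes from the covariances of its inputs and outputs. Shafipour, Segarra, Marques and Mateos proposed sufficient identifiability conditions for a nonsingular filter driven by two inputs with common eigenvectors. We give a necessary and sufficient condition for any number of inputs, arbitrary covariances and filters of any rank, and we correct one of their hypotheses. A single singular vector computation recovers every identifiable filter, with an error controlled by a spectral gap. Our main result bounds this gap independently of $N$ for just two inputs, one of which has random variances. In particular, a white and a randomly colored input recover any nonsingular filter whose normalized spectrum has variance bounded below, to relative error $\epsilon$, from $O(N/\epsilon^2)$ signals. This order is minimax optimal. The guarantee involves neither the condition number of the filter nor the spacing of any eigenvalues.

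## I. Introduction

Let $S$ be the symmetric graph-shift operator of an undirected network with $N$ nodes. A linear diffusion turns an input $x$ into $y=Hx$, where the graph filter $H$ is a polynomial in $S$. Since the eigenvectors of $S$ diagonalize $H$, the method of [1] estimates $H$ first and then seeks a graph with matching eigenvectors. When $M$ zero-mean inputs are known only through their covariances, the first step requires a symmetric solution of

$$C_{y,m}=HC_{x,m}H,\qquad m=1,\dots,M. \tag{1}$$

We call $H$ *identifiable* if $\pm H$ are the only symmetric solutions.

The identifiability theorem [1, Prop. 3] concerns $M=2$ and $C_{x,m}=U\operatorname{diag}(\lambda_m)U^T$. It assumes that:

- A-1) $\lambda_1$ has no repeated entry;
- A-2) $\lambda_{1,i}\lambda_{2,j}\ne\lambda_{1,j}\lambda_{2,i}$ for $i\neq j$;
- A-3) no column of $U$ is an eigenvector of $H$;
- A-4) $H$ is nonsingular.

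It requires exact covariances, and the accompanying algorithms carry no guarantee of recovering $H$. Here we determine exactly which filters are identifiable, recover all of them in polynomial time, and show that two inputs already permit an optimal number of observed signals.

**Relation to prior work.** The argument in [1] uses uniqueness of tensor decompositions, following [2]. It is also shown in [1] that one input suffices if $H$ is known to be positive semidefinite (PSD), which we do not assume. For nonsymmetric filters, [3] gives sufficient conditions with four inputs, and we borrow its parametrization of a filter by a covariance square root and an orthogonal matrix. Covariance matching [4] treats structural equation models through mixed-integer programming. Quadratic and linear sample complexities for unstructured mixing matrices are studied in [5]; see also Remark 3.

Computing commutants from small singular values is an established technique [6]. Our gap is of the kind that defines quantum expanders, which can be built from independent Haar unitaries [7]. Our bound uses only $N$ random scalars. Its proof adapts the decoupling and polynomial extrapolation method of Bourgain and Tzafriri [8], in the form given by Tropp [9], to Kronecker products restricted to dependent sets of coordinates.

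**Paper outline.** Section II normalizes (1). Section III characterizes identifiability, and Section IV presents the algorithm. Section V establishes the gap and the sample complexity for two inputs. Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm (also of tuples), $[A,B]=AB-BA$, and $\operatorname{dist}(A,B)=\min_\pm\|A\pm B\|_F$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Problem Statement

The matrices $C_{x,m}$ are arbitrary and PSD. If their sum has a null vector $v\neq0$, then $H+tvv^T$ solves (1) for every $t$, and no filter is identifiable. Otherwise we may assume $C_{x,1}\succ0$, replacing the first equation by the sum of all equations if necessary.

Every symmetric solution then has the same range as $C_{y,1}$. Let the columns of $\Pi\in\mathbb R^{N\times r}$ be an orthonormal basis of this range, with $\Pi=I$ if $r=N$. Identifiability is immediate for $r\le1$, so let $r\geq2$. With $F=(\Pi^TC_{x,1}\Pi)^{1/2}$, define

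$$K=F\Pi^TH\Pi F,\qquad D_m=F^{-1}\Pi^TC_{x,m}\Pi F^{-1},\qquad Y_m=F\Pi^TC_{y,m}\Pi F .$$

The symmetric solutions of (1) correspond bijectively to those of

$$Y_m=KD_mK,\qquad m=1,\dots,M, \tag{2}$$

where $K$ is nonsingular and $D_1=I$. We rescale the other processes so that $\|D_m\|\le1$. The problem is to recover $\pm K$ from the $D_m$ and from exact or estimated $Y_m$. Note that $K=H$ when $H$ is nonsingular and the first input is white.

## III. Quadratic Graph Filter Identification

Put $\bar K=K/\|K\|$ and define a linear operator on $\mathbb R^{r\times r}$ by

$$\mathcal L(X)=\big([D_2,X],\dots,[D_M,X],\ \bar KX-X^T\bar K,\ X\bar K-\bar KX^T\big).$$

It annihilates $I$. We call its next singular value the *gap*:

$$\gamma=\min\{\|\mathcal L(X)\|_F:\ \operatorname{tr}X=0,\ \|X\|_F=1\}.$$

Let $X_s$ and $X_a$ be the symmetric and antisymmetric parts of $X$. The last two components of $\mathcal L(X)$ equal $\pm[\bar K,X_s]+(\bar KX_a+X_a\bar K)$. Also, $[D_m,X_s]$ is antisymmetric while $[D_m,X_a]$ is symmetric. Hence

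$$\|\mathcal L(X)\|_F^2=\sum_m\big(\|[D_m,X_s]\|_F^2+\|[D_m,X_a]\|_F^2\big)+2\|[\bar K,X_s]\|_F^2+2\|\bar KX_a+X_a\bar K\|_F^2. \tag{3}$$

**Proposition 1.** *The following are equivalent:*

*a) $H$ is identifiable.*

*b) $\gamma>0$.*

*c) No subspace other than $\{0\}$ and $\mathbb R^r$ is invariant under all of $K,D_1,\dots,D_M$, and no antisymmetric orthogonal matrix $J$ commutes with every $D_m$ while satisfying $KJ=-JK$.*

**Proof:** See Appendix A. ∎

For $M=2$, choose an orthonormal basis in which $D_2=\operatorname{diag}(d_1,\dots,d_r)$. This does not change $\gamma$. Let $\mathcal W$ be the graph with edge weights $\bar K_{ij}^2$, $i\ne j$, in that basis.

**Corollary 1.** *If $M=2$, the $d_i$ are distinct, and $\mathcal W$ has $k$ connected components, then (1) has exactly $2^k$ symmetric solutions.*

**Proof:** By Appendix A, the solutions of (2) are the symmetric matrices $KQ$ with $Q$ orthogonal and commuting with $D_2$. Such a $Q$ is a diagonal sign matrix. The product $KQ$ is symmetric exactly when the signs agree along every edge. ∎

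**Remark 1 (Comparison with [1]).** In the setting of [1, Prop. 3], A-2) says that the $d_i$ are distinct, and the edges of $\mathcal W$ are the nonzero off-diagonal entries of $U^THU$. Thus A-1) can be dropped, whereas A-3), which only excludes isolated vertices, must be replaced by connectivity. For example, take

$$U=I,\quad\lambda_1=(1,2,3,4),\quad\lambda_2=(1,4,9,16),\quad H=B\oplus2B,\quad B=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

Conditions A-1)–A-4) hold, yet $B\oplus(-2B)$ also solves (1). The step that fails is [1, Lemma 2]. This ambiguity changes the filter, though not its eigenvectors.

## IV. Algorithm

Proposition 1 shows that the quadratic system can be linearized without losing uniqueness. This leads to the following procedure.

> **Algorithm 1: Spectral graph filter identification**
>
> **Input:** the $D_m$ and estimates $\hat Y_m$, with $\hat Y_1\succ0$.
>
> 1. Set $R=\hat Y_1^{1/2}$, $\bar R=R/\|R\|$ and $Z_m=R^{-1}\hat Y_mR^{-1}$.
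> 2. Define $\hat{\mathcal L}(Q)=\big((Z_mQ-QD_m)_{m\ge2},\ \bar RQ-Q^T\bar R,\ Q\bar R-\bar RQ^T\big)$.
> 3. Find $\hat Q$ minimizing $\|\hat{\mathcal L}(Q)\|_F$ subject to $\|Q\|_F^2=r$.
> 4. **Return** $\hat K=(R\hat Q+\hat Q^TR)/2$.

Step 3 computes a least singular vector of an $(M+1)r^2\times r^2$ matrix. Applying this matrix or its transpose costs $O(Mr^3)$ operations.

Sample output covariances have the form $\hat Y_m=K\hat D_mK$, where $\hat D_m$ is the unobserved sample covariance of the normalized input. This multiplicative structure keeps the condition number of $K$ out of the error bound.

**Proposition 2.** *Let $\hat Y_m=K\hat D_mK$, where the $\hat D_m$ are symmetric and $\max_m\|\hat D_m-D_m\|\le\delta\le1/2$. If $\gamma>0$, then*

$$\operatorname{dist}(\hat K,K)\le\frac{20\sqrt{Mr}\,\delta}{\gamma}\,\|K\|. \tag{4}$$

*If $\delta=0$, then $\hat{\mathcal L}$ and $\mathcal L$ have the same singular values. Hence exact covariances allow one to decide identifiability and to recover every identifiable filter.*

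**Proof:** See Appendix B. ∎

## V. Sample Complexity with Two Inputs

From now on $M=2$ and $r=N\geq3$. Among $N$ numbers $d_i\in[0,1]$, some two are within $1/(N-1)$ of each other. Any analysis that quantifies A-2) by a minimum spacing therefore deteriorates with $N$. We show that $\gamma$ need not.

### A. A dimension-free gap

Let $L$ be the Laplacian of $\mathcal W$, so that $x^TLx=\sum_{i<j}\bar K_{ij}^2(x_i-x_j)^2$. Let $\lambda$ be its second smallest eigenvalue, the algebraic connectivity of $\mathcal W$.

**Proposition 3.** *One always has $\gamma\le2\sqrt\lambda$. Conversely, there are absolute constants $c_0,C_0>0$ with the following property. Fix $K$ and $w\in(0,1]$, and suppose that:*

- *B-1) all off-diagonal entries of $\bar K$ and $\bar K^2$ have modulus at most $(\log N)^{-2}$;*
- *B-2) $\lambda\ge C_0/\log N$;*
- *B-3) the $d_i\in[0,1]$ are independent, and $\Pr(t\le d_i<t+w)\le c_0\lambda^3$ for all $i$ and $t$.*

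*Then, with probability at least $1-1/N$,*

$$\gamma\ge w\sqrt\lambda/6 .$$

**Proof:** See Appendix C. ∎

For $d_i$ uniform on $[1/2,1]$, this gives $c\lambda^{7/2}\le\gamma\le2\sqrt\lambda$. Thus, under B-1) and B-2), the algebraic connectivity of $\mathcal W$ controls the gap from both sides.

**Remark 2 (Repeated variances).** A normalized Sylvester–Hadamard matrix has $K^2=I$, $|K_{ij}|=N^{-1/2}$ and $\lambda=1$. Condition B-3) then holds for variances drawn uniformly from a sufficiently large, fixed number of equally spaced levels. Recovery is stable although A-2) fails for a constant fraction of all pairs.

A random input eigenbasis removes every assumption on the eigenvectors of the filter. Let

$$\sigma^2=\tfrac1N\operatorname{tr}\bar K^2-\big(\tfrac1N\operatorname{tr}\bar K\big)^2$$

be the variance of the spectrum of $\bar K$.

**Proposition 4.** *For every $D_2$, one has $\gamma\le3\sigma$. Conversely, fix any nonsingular symmetric $K$ with $\sigma^2\ge C/\log N$. Let $D_2=U\operatorname{diag}(d)U^T$, where $U$ is Haar orthogonal, the $d_i$ are uniform on $[1/2,1]$, and all are independent. Then $\gamma\ge c\sigma^7$ with probability at least $1-2/N$.*

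**Proof:** See Appendix D. ∎

### B. Minimax optimality

Suppose that both inputs are Gaussian and that we observe $P$ independent outputs of each process, independently across processes.

**Proposition 5.** *Let $P\ge CN$.*

*a) If $\gamma>0$, then with probability at least $1-4e^{-N}$, Algorithm 1 applied to the sample covariances satisfies*

$$\operatorname{dist}(\hat K,K)\le \frac{C\|K\|}{\gamma}\,\frac{N}{\sqrt P}.$$

*b) Let $I/2\preceq D_2\preceq I$, and suppose that some nonsingular symmetric $K_0$ of norm one has gap at least $\gamma_0>0$. Let $\mathcal K$ be the set of nonsingular symmetric matrices with norm at most $2$ and gap at least $\gamma_0/2$. There are $N_0,c_1>0$, depending only on $\gamma_0$, such that for $N\ge N_0$ every estimator $\tilde K$ satisfies*

$$\sup_{K\in\mathcal K}\Pr\Big(\operatorname{dist}(\tilde K,K)\ge c_1\frac N{\sqrt P}\Big)\ge\frac12 .$$

**Proof:** See Appendix E. ∎

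Since $\|K\|_F\ge\sigma\sqrt N\|K\|$, Propositions 4 and 5 give the result announced in the abstract. When $\sigma$ is bounded below, $P=O(N/\epsilon^2)$ signals yield $\operatorname{dist}(\hat K,K)\le\epsilon\|K\|_F$ with high probability, and this order is optimal in the minimax sense.

**Remark 3 (Role of symmetry).** Without symmetry, two inputs face a quadratic barrier (cf. [5]). For $d_i\in[1/2,1]$ there are $cN$ disjoint pairs with $|d_i-d_j|\le C/N$. Swapping the corresponding two columns of an orthogonal filter changes the law of the data by Kullback–Leibler divergence $O(P/N^2)$. By Assouad's lemma [12], small relative error then requires $P\geq cN^2$.

## VI. Concluding Summary

Identifiability of a symmetric graph filter is equivalent to the positivity of one singular value, and the associated linear problem recovers the filter. With two randomized inputs, this singular value can be bounded independently of the network size, which gives the optimal order of sample complexity.

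The results concern the filter identification step of [1], in its model without additive measurement noise. We do not claim that the powers of $\lambda$ and $\sigma$ are sharp. Proposition 4 does not cover filters dominated by a few eigenvalues, for which $\sigma$ is small. The lower bound concerns filters with no further structure such as sparsity.

## Appendix

By homogeneity, we take $\|K\|=1$ in Appendices A–D.

### A. Proof of Proposition 1

Let $G=KQ$ be a symmetric solution of (2). Since $GD_mG=KQD_mQ^TK$, we have $QD_mQ^T=D_m$ for all $m$. The case $m=1$ makes $Q$ orthogonal, so $Q$ commutes with every $D_m$. Symmetry gives $KQ=Q^TK$. Multiplying by $Q$ on the left and $Q^T$ on the right gives $QK=KQ^T$. These steps are reversible, so the solutions are exactly the matrices $KQ$ with $Q$ orthogonal and $\mathcal L(Q)=0$.

If b) holds, then $\ker\mathcal L=\mathbb RI$. Thus $Q=\pm I$, which proves a).

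If c) fails, let $Q$ be the reflection in the invariant subspace, or $Q=J$. Then $Q\neq\pm I$ is orthogonal and lies in $\ker\mathcal L$ by (3). So a) implies c).

Finally assume c). Any symmetric matrix commuting with $K$ and all $D_m$ is scalar, because its eigenspaces are invariant. Let $X\in\ker\mathcal L$ be traceless. By (3), $X_s$ is scalar and hence zero. Also by (3), the symmetric matrix $X_a^2$ commutes with $K$ and all $D_m$, so $X_a^2=-t^2I$. If $t\ne0$, then $J=X_a/t$ contradicts c). Therefore $X=0$, which proves b). ∎

### B. Proof of Proposition 2

Let $T=\hat D_1^{1/2}$. As $\delta\le1/2$, both $\|T-I\|$ and $\|T^{-1}-I\|$ are at most $\delta$. Since $R^2=KT^2K$, the matrix $Q_0=R^{-1}KT$ is orthogonal. Put

$$D_m'=T^{-1}\hat D_mT^{-1},\qquad K'=KT/\|KT\|.$$

Then $\|D'_m-D_m\|\le2\delta+(2\delta+\delta^2)\le5\delta$ and $\|K'-K\|\le2\delta$. Moreover $Z_m=Q_0D_m'Q_0^T$ and $\bar R=K'Q_0^T=Q_0K'^T$. For $Q=Q_0X$ it follows that

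$$\begin{aligned}
Z_mQ-QD_m&=Q_0(D_m'X-XD_m),\\
\bar RQ-Q^T\bar R&=K'X-X^TK'^T,\\
Q\bar R-\bar RQ^T&=Q_0(XK'-K'^TX^T)Q_0^T .
\end{aligned}$$

Consequently, with $\eta=6\sqrt M\delta\geq\sqrt{25(M-1)+32}\,\delta$,

$$\Big|\,\|\hat{\mathcal L}(Q_0X)\|_F-\|\mathcal L(X)\|_F\Big|\le\eta\|X\|_F .$$

For $\delta=0$, this proves the claim about singular values.

Now let $X=Q_0^T\hat Q$. Minimality gives $\|\hat{\mathcal L}(\hat Q)\|_F\le\|\hat{\mathcal L}(Q_0)\|_F\le\eta\sqrt r$, so $\|\mathcal L(X)\|_F\le2\eta\sqrt r$. Write $X=tI+X^\circ$ with $X^\circ$ traceless. Then $|t|\le1$ and $\|X^\circ\|_F\le2\eta\sqrt r/\gamma$. Choosing $s\in\{\pm1\}$ with $st=|t|$, we get

$$\|X-sI\|_F^2=2r(1-|t|)\le2r(1-t^2)=2\|X^\circ\|_F^2 .$$

Since $R\hat Q=KTX$ and symmetrization is a contraction,

$$\|\hat K-sK\|_F\le\|(T-I)X\|_F+\|X-sI\|_F\le\delta\sqrt r+17\sqrt{Mr}\,\delta/\gamma .$$

The bound $\gamma\le\|\mathcal L\|\le3\sqrt M$ now yields (4). ∎

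### C. Proof of Proposition 3

For $X=\operatorname{diag}(x)$, identity (3) gives $\|\mathcal L(X)\|_F^2=4x^TLx$. This proves the upper bound.

For the lower bound, observe that a matrix nearly commuting with $D_2$ is concentrated on entries $(i,j)$ with $d_i$ close to $d_j$. We will show that the terms of (3) involving $K$ are bounded below on this random set of entries.

Put $\ell=\log N$, $p=\lceil\ell\rceil$ and $\|Z\|_{(p)}=(\mathbb E\|Z\|^{2p})^{1/(2p)}$. We use the matrix Chernoff inequality [10, Thm. 1.1]. For independent PSD matrices $Z_j$ of size $n$ with $\|Z_j\|\le b$ and $\|\sum\mathbb EZ_j\|\le a$, it gives $\Pr(\|\sum Z_j\|\ge t)\le ne^{-t/b}$ whenever $t\ge e^2a$. For $n\le N^2$, integration yields

$$\Big(\mathbb E\big\|\textstyle\sum_jZ_j\big\|^p\Big)^{1/p}\le C(a+b\ell). \tag{5}$$

Taking the maximum of at most $N^2$ such norms costs only a factor $N^{2/p}\le e^2$.

**Lemma 1.** *Let $T$ have at most $N^2$ rows and columns, with $\|T\|\le1$. Partition its rows into possibly empty groups $(i,a)$ and its columns into groups $(k,b)$. Assume that each resulting block has norm at most $\ell^{-2}$. Let $a_i,b_k$ be mutually independent random labels, each taking any given value with probability at most $\rho\in[\ell^{-3},1]$. Form $\tilde T$ by keeping the row groups $(i,a_i)$ and column groups $(k,b_k)$ and setting the rest to zero. Then $\|\tilde T\|_{(p)}\le C\rho^{1/3}$.*

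**Proof:** First let $\Theta_t,\Theta_t'$ be coordinate projections that keep each row group and each column group independently with probability $t$. Suppose $t\le\rho_0:=\ell^{-3}$. For the submatrix $T_\alpha$ formed by one row group, (5) gives $\|T_\alpha\Theta'_t\|_{(p)}^2\le C\ell^{-3}$. Condition on $\Theta_t'$ and apply (5) to the sum of $(T_\alpha\Theta'_t)^T(T_\alpha\Theta'_t)$ over the retained $\alpha$. Taking the maximum over $\alpha$ as above, we obtain

$$\|\Theta_tT\Theta_t'\|_{(p)}^2\le C(\ell^{-3}+\ell\cdot\ell^{-3})\le C\rho_0^{2/3}.$$

Next we extrapolate, following [8], [9]. The function $f(t)=\mathbb E\operatorname{tr}[(\Theta_tT\Theta_t'T^T)^p]$ is a polynomial of degree at most $2p$, since each term involves at most $2p$ selectors. For $t\in[0,1]$,

$$\|\Theta_tT\Theta'_t\|_{(p)}^{2p}\le f(t)\le N^2\|\Theta_tT\Theta'_t\|_{(p)}^{2p}.$$

Thus $|f|\le N^2$ on $[0,1]$ and $|f|\le N^2(C\rho_0^{1/3})^{2p}$ on $[0,\rho_0]$.

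By Bernstein's growth inequality, a polynomial of degree $m$ bounded by one on $[-1,1]$ is bounded by $(|z|+\sqrt{|z|^2+1})^m$ at $z\in\mathbb C$. After rescaling, the maximum of $|f|$ on $|z|=s$ is at most $7^{2p}$ times its maximum on $[0,s]$. Hadamard's three-circle theorem, with radii $\rho_0\le\rho\le1$, gives $f(\rho)\le N^2(7C\rho^{1/3})^{2p}$. Hence

$$\|\Theta_\rho T\Theta_\rho'\|_{(p)}\le C\rho^{1/3}. \tag{6}$$

Finally, extend each label $a_i$ to a sequence of independent copies starting with $a_i$. Keep its first $n_i$ terms, where the $n_i$ are independent Poisson variables of mean one. Do the same for the columns. By Poisson splitting, the groups are hit independently, each with probability at most $\rho$. Deleting rows or columns cannot increase a norm, so (6) bounds this restriction. It therefore also bounds the smaller restriction that keeps only $(i,a_i)$ when $n_i\ge1$, and likewise for columns. The conditional mean of the latter, given the original labels, is $(1-e^{-1})^2\tilde T$. Jensen's inequality completes the proof. ∎

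Set $\rho=c_0\lambda^3$. Every weighted degree $\deg_i=\sum_{j\ne i}K_{ij}^2$ is at most one. Testing $L$ on $e_i-\mathbf 1/N$ shows that $\deg_i\ge\lambda/2$, so $\lambda\le2$. With $c_0\le1/8$ and $C_0=c_0^{-1/3}$, we have $\rho\in[\ell^{-3},1]$.

Let $\beta_i=\lfloor d_i/w\rfloor$. These labels are independent and take each value with probability at most $\rho$. Write $i\sim j$ if $|\beta_i-\beta_j|\le1$. On $N\times N$ matrices, let $\mathcal P$ keep the entries with $i\sim j$, and let $\mathcal P_1$ keep those with $i\sim j$ and $i\ne j$.

**Lemma 2.** *Let $A,B$ be fixed symmetric $N\times N$ matrices of norm at most $2$. Suppose that $A$ has zero diagonal and entries of modulus at most $\ell^{-2}$, and that $B$ is diagonal or has zero diagonal. Then*

$$\|\mathcal P(A\otimes B)\mathcal P_1\|_{(p)}\le C\rho^{1/3},$$

*and the same holds for $B\otimes A$.*

**Proof:** The two claims are equivalent under $X\mapsto X^T$. The entry in row $(i,j)$ and column $(k,l)$ is $A_{ik}B_{jl}$ if $i\sim j$, $k\sim l$ and $k\ne l$, and is zero otherwise. Nonzero entries have $k\ne i$. We split them into three parts.

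*i) Entries with $l=i$ or $k=j$.* Let $\nu^2=\max_i\sum_{k\sim i}A_{ik}^2$. Applying (5) to each sum conditionally on $\beta_i$ gives $\|\nu\|_{(p)}\le C\sqrt\rho$. The entries with $l=i$, and those with $k=j$, map $X$ respectively to the matrices with entries

$$1_{i\sim j}B_{ji}\sum_{k\sim i}A_{ik}X_{ki}\qquad\text{and}\qquad 1_{i\sim j}A_{ij}\sum_{l\sim j,\ l\ne j}B_{jl}X_{jl}.$$

By Cauchy–Schwarz, each map has norm at most $2\nu$. Their common entries form a weighted permutation matrix of norm at most $2\ell^{-2}$. This part contributes at most $C\sqrt\rho$.

For the other two parts, assign each index independently and uniformly to one of three sets $I_1,I_2,I_3$.

*ii) Remaining entries with $i\ne j$.* Here $i$ and $k$ are distinct and lie outside $\{j,l\}$. Keep the entries with $i\in I_1$, $k\in I_2$ and $j,l\in I_3$. Each nonzero entry is kept with the same probability, which is $3^{-3}$ if $B$ is diagonal and $3^{-4}$ if $B$ has zero diagonal. By Jensen's inequality, it suffices to bound the kept part for a fixed partition.

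Condition on the labels in $I_3$. Group the rows of $A_{I_1I_2}\otimes B_{I_3I_3}$ by $(i,\beta_j)$ and its columns by $(k,\beta_l)$. This matrix has norm at most $4$, and its blocks have norm at most $2\ell^{-2}$. The kept part is the sum of its nine restrictions to the groups $(i,\beta_i+s)$ and $(k,\beta_k+s')$, where $s,s'\in\{-1,0,1\}$. The labels in $I_1\cup I_2$ remain independent, so Lemma 1 bounds each restriction by $C\rho^{1/3}$.

*iii) Remaining entries with $i=j$.* Now $i,k,l$ are distinct. Keep those with $i\in I_1$, $k\in I_2$ and $l\in I_3$, which happens with probability $3^{-3}$. Again fix the partition and the labels in $I_3$.

Let $T$ be the submatrix of $A\otimes B$ with rows $(i,i)$, $i\in I_1$, and columns $I_2\times I_3$. Let $T_{k,b}$ consist of its columns $(k,l)$ with $\beta_l=b$. It equals $\operatorname{diag}((A_{ik})_i)$ times a submatrix of $B$, so $\|T_{k,b}\|\le2\ell^{-2}$. The kept part $\tilde T$ satisfies

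$$\tilde T\tilde T^T=\sum_{k\in I_2}\ \sum_{|b-\beta_k|\le1}T_{k,b}T_{k,b}^T .$$

The terms indexed by $k$ are independent, PSD and of norm at most $12\ell^{-4}$. Their total mean is at most $3\rho TT^T\preceq48\rho I$. By (5), this part contributes at most $C\sqrt\rho$. ∎

We now prove the lower bound. For $s=\pm1$, let $\mathcal T_s(X)=KX+sXK$. This operator is self-adjoint and has norm at most $2$. Split $K=\Delta+A$ and $K^2=\Gamma+A'$ into diagonal and off-diagonal parts. Then $\mathcal T_s^2=\mathcal D_s+\mathcal O_s$, where

$$\mathcal O_s=A'\otimes I+I\otimes A'+2s(A\otimes\Delta+\Delta\otimes A+A\otimes A)$$

and $\mathcal D_s$ multiplies entry $(i,j)$ by

$$\Gamma_{ii}+\Gamma_{jj}+2sK_{ii}K_{jj}=\deg_i+\deg_j+(K_{ii}+sK_{jj})^2\ge\lambda .$$

By B-1) and Lemma 2, $\|\mathcal P\mathcal O_s\mathcal P_1\|_{(p)}\le Cc_0^{1/3}\lambda$. Choose $c_0$ so that this is at most $\lambda/(8e)$. By Markov's inequality, with probability at least $1-2e^{-2p}\ge1-1/N$,

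$$\|\mathcal P\mathcal O_s\mathcal P_1\|\le\lambda/8\qquad\text{for }s=\pm1. \tag{7}$$

Assume (7). By (3), it suffices to consider $X$ of unit Frobenius norm that is either symmetric and traceless (take $s=-1$) or antisymmetric (take $s=1$). Write $\mathcal PX=X_0+X_1$, with $X_0=\operatorname{diag}(x)$ and $X_1=\mathcal P_1X$. In the first case $\|\mathcal T_sX_0\|_F^2=2x^TLx\ge2\lambda\|X_0\|_F^2$, and in the second case $X_0=0$. Since $\langle X_0,\mathcal D_sX_1\rangle=0$, both cases give

$$\|\mathcal T_s\mathcal PX\|_F^2\ge2\lambda\|X_0\|_F^2+\tfrac78\lambda\|X_1\|_F^2-\tfrac14\lambda\|X_0\|_F\|X_1\|_F\ge\tfrac\lambda2\|\mathcal PX\|_F^2 .$$

Put $g=\|\mathcal L(X)\|_F$. Entries discarded by $\mathcal P$ have $|d_i-d_j|>w$, so $\|X-\mathcal PX\|_F\le\|[D_2,X]\|_F/w\le g/w$. It follows that $\|\mathcal T_s\mathcal PX\|_F\le g+2g/w\le3g/w$. Using $\lambda\le2$, we conclude that

$$1\le\|\mathcal PX\|_F+\frac gw\le\Big(\frac{3\sqrt2}{\sqrt\lambda}+1\Big)\frac gw\le\frac{6g}{w\sqrt\lambda}.\qquad∎$$

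### D. Proof of Proposition 4

Let $A=K-(\operatorname{tr}K/N)I$, so that $\|A\|\le2$ and $\operatorname{tr}A^2=N\sigma^2$. In every basis, $(N-1)\lambda\le\operatorname{tr}L\le N\sigma^2$. Hence $\gamma\le2\sqrt\lambda\le3\sigma$.

For the converse, the hypothesis and $\sigma\le1$ allow us to assume that $N$ is large. We use concentration on the unit sphere of $\mathbb R^n$ and on $SO(n)$ with the Frobenius metric [11, Thms. 5.1.4 and 5.2.7]. On either space, a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$.

Let $u_i$ be the columns of $U$. Given $u_i$, the vector $u_j$ is uniform on the unit sphere of $u_i^\perp$. Therefore, outside an event of probability $CN^2e^{-c\sqrt N}$, for all $i\ne j$,

$$|u_i^TKu_j|,\quad|u_i^TK^2u_j|,\quad|u_i^TAu_i|,\quad|u_i^TA^2u_i-\sigma^2|\ \le\ N^{-1/4}. \tag{8}$$

This gives B-1) in the basis $U$.

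To bound $\lambda$, put $W_{ij}=(u_i^TKu_j)^2$ and, for $i\ne k$,

$$g_{ik}=\sum_{j\ne i,k}\min(W_{ij},W_{kj}).$$

Condition on $u_i,u_k$ satisfying the inequalities in (8) that involve only these two vectors. Let $a,b$ be the projections of $Au_i,Au_k$ onto $\{u_i,u_k\}^\perp$. Their squared norms are at least $\sigma^2-N^{-1/4}-2N^{-1/2}\ge\sigma^2/2$. The other columns form a Haar basis of this subspace, with $W_{ij}=(a^Tu_j)^2$ and $W_{kj}=(b^Tu_j)^2$.

A coordinate of a uniform unit vector in $\mathbb R^n$ has modulus at least $c/\sqrt n$ with probability at least $3/4$. Thus each minimum exceeds $c\sigma^2/N$ with probability at least $1/2$, and the conditional mean of $g_{ik}$ is at least $c\sigma^2$.

As a function of the remaining columns, $\sqrt{g_{ik}}$ is $4$-Lipschitz and bounded by $2$, so $g_{ik}$ is $16$-Lipschitz. It is unchanged by column sign flips, so concentration on $SO(N-2)$ applies. A union bound shows that (8) and $g:=\min_{i\ne k}g_{ik}\ge c\sigma^2$ hold together, except with probability

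$$CN^2\big(e^{-c\sqrt N}+e^{-cN\sigma^4}\big)\le1/N.$$

For $x\perp\mathbf 1$, the inequality $(x_i-x_k)^2\le2(x_i-x_j)^2+2(x_k-x_j)^2$ gives

$$2Ng\|x\|^2\le\sum_{i\ne k}g_{ik}(x_i-x_k)^2\le4N\sum_{i,j}W_{ij}(x_i-x_j)^2=8N\,x^TLx .$$

Hence $\lambda\ge g/4\ge c\sigma^2$, which gives B-2). Conditionally on $U$, Proposition 3 with $w=c_0\lambda^3/2$ yields $\gamma\ge c\lambda^{7/2}\ge c\sigma^7$ with probability at least $1-1/N$. ∎

### E. Proof of Proposition 5

For a Gaussian vector with covariance $D$ and $P\ge N$ samples, one has $\|\hat D-D\|\le C\|D\|\sqrt{N/P}$ with probability at least $1-2e^{-N}$ [11, Thm. 4.6.1]. Inserting this bound for both inputs into (4) proves a).

For b), Proposition 4 gives $\|K_0\|_F^2\ge N\gamma_0^2/9$. Put $\theta=\gamma_0/5$, and let $\mathcal V$ be spanned by the eigenvectors of $K_0$ whose eigenvalues have modulus at least $\theta$. Its dimension $n$ satisfies $n+N\theta^2\ge N\gamma_0^2/9$, so $n\ge N\gamma_0^2/15$.

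A symmetric $n\times n$ sign matrix has $q=n(n+1)/2$ free entries. At least half of these matrices have norm at most $C\sqrt n$ [11, Cor. 4.4.8]. By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}$ of all of them. Greedy selection and rescaling therefore give symmetric matrices $E_1,\dots,E_J$ supported on $\mathcal V$ with

$$J\ge e^{q/8}/2,\qquad\|E_j\|\le1,\qquad\|E_j-E_k\|_F\ge c\sqrt n\quad(j\ne k).$$

Let $K_j=K_0+tE_j$ with $t=a\sqrt{N/P}\le a$, where $a>0$ is small depending on $\gamma_0$. Since $\|tK_0^{-1}E_j\|\le t/\theta$, each $K_j$ is nonsingular. Its normalization is within $2t$ of $K_0$, so its operator $\mathcal L$ is within $6t$ of that of $K_0$. Hence $K_j\in\mathcal K$. Also $\|K_j+K_k\|_F\ge2(\gamma_0/3-t)\sqrt N$, so $\operatorname{dist}(K_j,K_k)\ge ct\sqrt n$ for $j\neq k$.

Multiply an output of process $m$ by $D_m^{-1/2}K_0^{-1}$. Its covariance becomes $I$ under $K_0$ and $(I+Z)(I+Z)^T$ under $K_j$, where

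$$Z=tD_m^{-1/2}K_0^{-1}E_jD_m^{1/2},\qquad\|Z\|\le\sqrt2\,t/\theta\le1/2 .$$

By the power series of the logarithm, the Kullback–Leibler divergence of the law under $K_j$ from that under $K_0$ is

$$\operatorname{tr}Z+\tfrac12\|Z\|_F^2-\log\det(I+Z)\le2\|Z\|_F^2\le4Nt^2/\theta^2 .$$

For all $2P$ observations it is at most $8a^2N^2/\theta^2$. By Fano's inequality [12], every test among the $K_j$ has average error at least

$$1-\frac{8a^2N^2/\theta^2+\log2}{\log J}.$$

Since $\log J\ge c\gamma_0^4N^2$ for large $N$, this is at least $1/2$ when $a$ is small and $N\ge N_0$. Apply this to the test that selects the $K_j$ nearest to $\tilde K$. An error of that test forces $\operatorname{dist}(\tilde K,K)\ge ct\sqrt n/2\ge c_1N/\sqrt P$, which proves b). ∎
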